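# Sharp Lower Bounds on Betti Numbers of Low-Loss Sets of Single-Output Hyperbolic Tangent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spare hidden units connect the parameters that implement a neural network function. In a single-hidden-layer hyperbolic tangent network, one spare unit makes a functional equivalence class path-connected, and seven linear segments suffice once half of the units are spare. Low-loss sets are unions of these classes, so one might hope that enough spare units make them topologically simple.

We show that, for networks with one output, spare units instead force exponential complexity. Fix any loss that depends only on the network's function, fix any loss level, and let $r$ be the least number of hidden units that reaches this level. If $2\le r\le h/2$, the mod 2 Betti numbers of the low-loss set at width $h$ sum to at least $(1-o(1))3^h$, uniformly over losses and levels. For $r=2$ the bound is $3^h-1$, and least squares on three data points attains it. For every $r\ge2$, a convex loss for networks with $r$ inputs shows that the base 3 is optimal. The bound fails for $r=1$ and for networks with several outputs.

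## 1 Introduction

Learning searches a parameter space for points of low loss, and widening a network changes the shape of the set being sought. The best understood change is an increase in connectivity. Parameters that are isolated from each other in a narrow network can often be joined in a wider one.

Farrugia-Roberts (2023) made this precise for single-hidden-layer hyperbolic tangent networks. Suppose a function needs $r$ hidden units and $h$ are available. The parameters implementing it form a piecewise-linear path-connected set when $h>r$, and any two are joined by at most seven segments when $r\le h/2$. That work also observes that low-loss sets are unions of these *functional equivalence classes*, and leaves open what their structure implies for the loss landscape.

Path connectivity is a weak form of simplicity. It is natural to ask whether more spare units give a stronger one, such as contractibility or a bounded number of holes. Passing from one class to a low-loss set might also help, since neighbouring classes could fill each other's holes.

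In this paper, we establish a sharp limit on both kinds of improvement. Let $U_h$ be an arbitrary nonempty union of functional equivalence classes of single-output networks with $h$ hidden units. Let $r$ be the least number of units needed by any of its functions. We measure complexity by the *total Betti number*, the sum of the mod 2 Betti numbers. Our contributions are as follows.

1. In Section 4, we decompose the cohomology of $U_h$ exactly into contributions from the widths up to $h$ (Theorem 4.3). For $r\ge1$, the cohomology present at width $r$ reappears at width $h$, shifted up by $h-r$ degrees.

2. In Section 5, we prove a lower bound on the total Betti number of $U_h$ for $r\ge2$ (Theorem 5.2). It equals $3^h-1$ for $r=2$. It is $(1-o(1))3^h$ for $2\le r\le h/2$, where each individual class has diameter at most seven.

3. In Section 6, we show that the bound $3^h-1$ is attained by a least-squares problem with one input (Theorem 6.1). For all $h\ge r\ge2$, our bound on the growth from width $r$ to width $h$ is attained by a convex loss with $r$ inputs (Theorem 6.2).

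Section 7 discusses the scope of these results. Appendix A extends contributions (1) and (2) to the last hidden layer of a deep network.

## 2 Related Work

Sussmann (1992) showed that a minimal hyperbolic tangent network is determined by its function up to exchanging and negating units. Fukumizu and Amari (2000) studied function-preserving ways of adding a unit. Şimşek et al. (2021) proved that such additions generate a connected set, in a setting without negation symmetry. Farrugia-Roberts (2023) characterised all functional equivalence classes in our setting and proved the connectivity results above. Our Lemma 4.2 uses the *blank-exchange manoeuvre* from the last two works, applied to a whole family of parameters at once.

Work on low-loss sets has concentrated on connectivity. Kuditipudi et al. (2019) join dropout-stable networks by low-loss paths, and Nguyen (2021) gives widths at which sublevel sets are connected. Lin et al. (2024) find a common centre linearly connected to finitely many typical minima. These results concern other nonlinearities and do not address higher Betti numbers.

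The closest quantitative work is that of Bucarelli et al. (2024). They propose the total Betti number of a sublevel set as a measure of landscape complexity, and bound it from above for Pfaffian nonlinearities, including the hyperbolic tangent. We know of no published exponential lower bound that holds for every loss.

Our topological tools are classical. Lemma 4.1 adapts the decomposition of Davis (1987) for spaces with a reflection group action, and Lemma 5.1 applies Smith's inequality. Kozlov (2023) computes the topology of certain spaces of resource allocations through a recursion with null-homotopic attaching maps. Lemma 4.2 is similar in spirit, but applies to sets whose topology is not known in advance.

## 3 Preliminaries

We consider networks with $n\ge1$ inputs, $h$ hidden units, and one output. A parameter is a vector
$$w=(a_1,b_1,c_1,\dots,a_h,b_h,c_h,d)\in\mathcal W_h=\mathbb R^{(n+2)h+1},$$
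with $b_i\in\mathbb R^n$ and $a_i,c_i,d\in\mathbb R$. It implements
$$f_w(x)=d+\sum_{i=1}^h a_i\tanh(b_i\cdot x+c_i).$$
Write $\theta_i=(b_i,c_i)$. The following operations preserve $f_w$.

- (i) The *negation* $\sigma_i$ replaces $(a_i,\theta_i)$ by $(-a_i,-\theta_i)$.
- (ii) The *exchange* $\tau_{i,k}$ swaps units $i$ and $k$.
- (iii) If $a_i=0$, then $\theta_i$ may be changed freely, or unit $i$ may be deleted.
- (iv) If $\theta_i=\theta_k$, then $a_i$ and $a_k$ may be changed while keeping their sum fixed.

Let $S$ be any set of functions $\mathbb R^n\to\mathbb R$ containing at least one network function. Define
$$U_h=\{w\in\mathcal W_h: f_w\in S\},\qquad r=\min\{j:U_j\ne\emptyset\}.$$
We call $r$ the *rank* of $S$. Every nonempty union of functional equivalence classes has the form $U_h$. The main examples are $S=\{f:L(f)<\varepsilon\}$ and $S=\{f:L(f)\le\varepsilon\}$, where the loss $L$ is any real-valued function of $f$. In these examples, $r\ge2$ means that one hidden unit cannot reach the given level.

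We also use the subsets
$$Q_h=\{w\in U_h: a_1,\dots,a_h\ge0\},\qquad D_h=\{w\in Q_h:a_h=0\}.$$
By (i) and (iii), $Q_h$ is nonempty exactly when $h\ge r$, and $D_h\cong Q_{h-1}\times\mathbb R^{n+1}$.

A *pair* $(X,A)$ consists of a subset $X$ of a Euclidean space and a relatively closed subset $A\subseteq X$. Let $H^q(X,A)$ denote Čech cohomology with coefficients in $\mathbb F_2$, and put
$$\beta_q(X,A)=\dim H^q(X,A),\qquad P(X,A)=\sum_q\beta_q(X,A)z^q,\qquad \beta(X,A)=\sum_q\beta_q(X,A).$$
We omit $A$ when it is empty, and we allow the value $\infty$. Čech cohomology lets us avoid all regularity assumptions on $S$. It agrees with singular cohomology on locally contractible sets, which include open sets, sublevel sets of analytic functions, and individual functional equivalence classes.

We use homotopy invariance, the exact sequence of a triple, and the Mayer–Vietoris sequence for closed covers. We also use excision in the form $H^q(A\cup B,A)\cong H^q(B,A\cap B)$ for closed $A,B\subseteq X$. These hold for all our pairs (Spanier, 1966, Chapter 6). Since our spaces are paracompact and finite-dimensional, the following result also applies.

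**Smith's inequality** (Bredon, 1972, Chapter III, Section 7). *If $g$ is a continuous involution of a pair $(X,A)$, with fixed sets $X^g$ and $A^g$, then $\beta(X^g,A^g)\le\beta(X,A)$.*

Finally, for $1\le j,r\le h$, define the positive integers
$$\mu(h,j)=\sum_{t=1}^h\binom ht\binom{t-1}{h-j},\qquad M(h,r)=1+\sum_{j=r}^h\mu(h,j).$$
In particular, $\mu(h,1)=1$ and $\mu(h,h)=2^h-1$.

## 4 Decomposition by Width

We compute the cohomology of $U_h$ in two stages. Unit negation reduces it to the cohomology of $Q_h$ relative to unions of faces. The blank-exchange manoeuvre then reduces each union to a single face.

For $0\le t\le h$, let
$$A_{h,t}=\{w\in Q_h:a_i=0\text{ for some }i\le t\},\qquad p_{h,t}=P(Q_h,A_{h,t}).$$
By (ii), any other choice of $t$ units gives a homeomorphic pair. Thus $p_{h,0}=P(Q_h)$ and $p_{h,1}=P(Q_h,D_h)$.

**Lemma 4.1.** $P(U_h)=\sum_{t=0}^h\binom ht p_{h,t}$.

*Proof.* For $J\subseteq I\subseteq\{1,\dots,h\}$, consider the pair
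$$X=\{w\in U_h:a_i\ge0\text{ for all }i\in I\},\qquad A=\{w\in X:a_i=0\text{ for some }i\in J\}.$$
Fix $k\notin I$. Use the superscripts $+$, $-$ and $0$ for intersections with $\{a_k\ge0\}$, $\{a_k\le0\}$ and $\{a_k=0\}$. We claim that
$$P(X,A)=P(X^+,A^+)+P(X^+,X^0\cup A^+).\tag{1}$$

The negation $\sigma_k$ maps $(X^-,A^-)$ homeomorphically onto $(X^+,A^+)$. On $(X^0,A^0)$ it is homotopic to the identity, through the maps $\theta_k\mapsto(1-2s)\theta_k$ for $0\le s\le1$, which are permitted by (iii). Hence any class $\xi\in H^q(X^+,A^+)$ has the same restriction to $(X^0,A^0)$ as $\sigma_k^*\xi\in H^q(X^-,A^-)$. By Mayer–Vietoris, $\xi$ extends to $(X,A)$. The restriction
$$H^q(X,A)\to H^q(X^+\cup A,A)\cong H^q(X^+,A^+)$$
is therefore surjective in every degree.

The exact sequence of the triple $(X,X^+\cup A,A)$ now gives
$$P(X,A)=P(X^+,A^+)+P(X,X^+\cup A).$$
By excision, the last term is $P(X^-,X^0\cup A^-)$. Applying $\sigma_k$ to this pair proves (1).

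The pairs on the right of (1) are those indexed by $(I\cup\{k\},J)$ and $(I\cup\{k\},J\cup\{k\})$. Start from $I=J=\emptyset$ and apply (1) for $k=1,\dots,h$. This produces one term $p_{h,|J|}$ for each $J\subseteq\{1,\dots,h\}$. ∎

**Lemma 4.2.** *If $1\le t<h$, then $p_{h,t+1}=p_{h,t}+z\,p_{h-1,t}$.*

*Proof.* Write $A=A_{h,t}$ and $D=D_h$. Then $P(Q_h,A\cup D)=p_{h,t+1}$. Moreover, $(D,D\cap A)\cong(Q_{h-1},A_{h-1,t})\times\mathbb R^{n+1}$, so $P(D,D\cap A)=p_{h-1,t}$.

Move each $w\in D$ along the following two linear segments.

1. Interpolate $\theta_h$ to $\theta_1$, keeping $a_h=0$.
2. Interpolate the outgoing weights of units $1$ and $h$ from $(a_1,0)$ to $(0,a_1)$.

This path depends continuously on $w$. It stays in $Q_h$ by (iii) and (iv), and it ends in $A$ because $t\ge1$. If $a_i=0$ initially for some $i\le t$, then $a_i=0$ throughout, including when $i=1$.

The inclusion $(D,D\cap A)\to(Q_h,A)$ is thus homotopic, as a map of pairs, to a map that factors through $(A,A)$. It therefore induces zero on cohomology. By excision, the exact sequence of the triple $(Q_h,A\cup D,A)$ breaks into short exact sequences
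$$0\to H^{q-1}(D,D\cap A)\to H^q(Q_h,A\cup D)\to H^q(Q_h,A)\to0.$$
Taking dimensions proves the lemma. ∎

**Theorem 4.3.** *For every $S$ and every $h\ge1$,*
$$P(U_h)=P(Q_h)+\sum_{j=1}^h\mu(h,j)\,z^{h-j}\,P(Q_j,D_j).\tag{2}$$

*Proof.* Induction on $t$, using Lemma 4.2 and Pascal's rule, gives
$$p_{h,t}=\sum_{i=0}^{t-1}\binom{t-1}{i}z^i\,p_{h-i,1}\qquad(1\le t\le h).$$
Substitute this into Lemma 4.1 and collect the terms with $h-i=j$. ∎

**Corollary 4.4.** *If $1\le r\le h$, then $P(U_r)=2^rP(Q_r)$, and for every $q\ge0$,*
$$\beta_{q+h-r}(U_h)\ge2^{-r}\mu(h,r)\,\beta_q(U_r).$$
*In particular, $\beta_{h-r}(U_h)\ge\mu(h,r)\ge1$.*

*Proof.* In (2), the terms with $j<r$ vanish, and $D_r=\emptyset$. Taking $h=r$ gives the identity. For general $h$, keep only the term $j=r$. The last assertion follows because $Q_r$ is nonempty. ∎

**Remark 4.5.** For $h>r\ge1$, it follows that $U_h$ is never contractible, and so never star-shaped. If $U_h$ is locally contractible, the Hurewicz theorem shows that it is not $(h-r)$-connected. For example, one spare unit makes the class of a nonconstant function path-connected, but never simply connected.

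## 5 Exponential Lower Bound

Formula (2) is useful for lower bounds because none of its terms can cancel. We now use unit exchange to show that, when $r\ge2$, every width from $r$ to $h$ contributes.

**Lemma 5.1.** *If $j\ge r\ge2$, then*
$$\beta(Q_j)\ge\beta(Q_r),\qquad\beta(Q_j,D_j)\ge\beta(Q_r),\qquad\beta(Q_r)\ge2.$$

*Proof.* For $k\ge1$, the exchange $\tau_{1,2}$ is an involution of $Q_{k+1}$. Its fixed points are the parameters whose first two units coincide. Merging these units,
$$(a,\theta,a,\theta,a_3,\theta_3,\dots,d)\mapsto(2a,\theta,a_3,\theta_3,\dots,d),$$
is a homeomorphism from the fixed set onto $Q_k$.

When $k\ge2$, neither operation touches the last unit. So $D_{k+1}$ is invariant, and its fixed set corresponds to $D_k$. Smith's inequality gives
$$\beta(Q_{k+1})\ge\beta(Q_k),\qquad\beta(Q_{k+1},D_{k+1})\ge\beta(Q_k,D_k).$$
Iterating from $k=r$, where $D_r=\emptyset$, proves the first two inequalities.

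For the third, note that $\tau_{1,2}$ has no fixed point on $Q_r$, since $Q_{r-1}=\emptyset$. Consider the cone
$$C=\{(sw,s):w\in Q_r,\ 0\le s\le1\}$$
with base $B=Q_r\times\{1\}$. The induced involution of $C$ fixes only the apex, so Smith's inequality gives $\beta(C,B)\ge1$. As $C$ is contractible, the nonempty set $B\cong Q_r$ has nonzero reduced cohomology. Hence $\beta(Q_r)\ge2$. ∎

**Theorem 5.2.** *Let $S$ be any set of scalar-valued functions with rank $r\ge2$. For every $h\ge r$,*
$$\beta(U_h)\ \ge\ 2^{-r}M(h,r)\,\beta(U_r)\ \ge\ 2M(h,r)\ \ge\ 3^h+1-2\sum_{i=0}^{r-2}2^i\binom hi.\tag{3}$$
*In particular:*

- *(a) if $r=2$, then $\beta(U_h)\ge 2M(h,2)=3^h-1$;*
- *(b) if $r\le h/2$, then $\beta(U_h)\ge3^h-\tfrac12(\sqrt8)^h$.*

*Proof.* Set $z=1$ in (2) and apply Lemma 5.1 to obtain
$$\beta(U_h)\ge M(h,r)\beta(Q_r)\ge2M(h,r).$$
Since $\beta(Q_r)=2^{-r}\beta(U_r)$, this gives the first two inequalities in (3).

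For the last, observe that
$$\sum_{j=1}^h\mu(h,j)=\sum_{t=1}^h\binom ht2^{t-1}=\frac{3^h-1}{2},$$
so $2M(h,r)=3^h+1-2\sum_{j<r}\mu(h,j)$. Substituting $u=h-t$ in the definition of $\mu$ gives
$$\mu(h,j)=\sum_{u=0}^{j-1}\binom hu\binom{h-u-1}{j-1-u}\le\sum_{u=0}^{j-1}\binom hu\binom{h-u}{j-1-u}=2^{j-1}\binom h{j-1}.$$
This proves (3). Part (a) follows from $\mu(h,1)=1$. For (b), the quantity subtracted in (3) is at most $2^{r-1}2^h\le\frac12(\sqrt8)^h$. ∎

## 6 Sharpness

We first show that an ordinary regression problem attains Theorem 5.2(a) at every width.

**Theorem 6.1.** *Let $n=1$ and $0<\varepsilon\le\frac12$, and let*
$$S=\{f: f(-1)^2+(f(0)-1)^2+f(1)^2<\varepsilon\}.$$
*Then $r=2$ and $P(U_h)=1+(3^h-2)z^{h-2}$ for every $h\ge2$. In particular, $\beta(U_h)=3^h-1$.*

*Proof.* We show that $Q_j$ is homotopy equivalent to the sphere $\mathbb S^{j-2}$ for $j\ge2$, and then apply (2).

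*Step 1: the feasible incoming weights and biases.* Put $\Delta f=(f(0)-f(-1),\,f(0)-f(1))$. If $f(0)\le f(x)$ for some $x\in\{-1,1\}$, then $f(x)^2+(f(0)-1)^2\ge\frac12$. So both coordinates of $\Delta f$ are positive for $f\in S$. Conversely, if $\Delta f=(1,1)$, then adding a suitable constant to $f$ gives zero loss.

Let $y_i=\tanh b_i\tanh c_i\in(-1,1)$. By the addition formulas, $\Delta\tanh(b_ix+c_i)$ is a positive multiple of
$$g_i=\operatorname{sign}(b_i)\,(y_i+1,\ y_i-1).$$
We claim that the projection of $Q_j$ to the coordinates $(\theta_1,\dots,\theta_j)$ has image
$$\Omega_j=\{\theta: b_i>0>b_k\text{ and }y_i>y_k\text{ for some }i,k\}.$$
Given such $i$ and $k$, we have $g_i+g_k=(y_i-y_k)(1,1)$. Zero loss is then attainable with nonnegative outgoing weights.

If there are no such $i$ and $k$, choose $y\in(-1,1)$ with $y_i\le y$ whenever $b_i>0$ and $y_i\ge y$ whenever $b_i<0$. Then, for every $i$,
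$$(1-y,\ 1+y)\cdot g_i=2\operatorname{sign}(b_i)(y_i-y)\le0.$$
So no nonnegative combination of the $g_i$ has both coordinates positive. This proves the claim, and also shows that $r=2$.

*Step 2: the projection $Q_j\to\Omega_j$ is a homotopy equivalence.* For fixed $\theta$, the feasible values of $(a,d)$ form a convex set. A value feasible at $\theta$ remains feasible near $\theta$, because the inequality defining $S$ is strict. A partition of unity on $\Omega_j$ combines these local choices into a continuous section. Linear interpolation in $(a,d)$ deformation retracts $Q_j$ onto that section.

*Step 3: $\Omega_j$ is homotopy equivalent to $\mathbb S^{j-2}$.* Increasing $c_i$ increases $y_i$ if $b_i>0$ and decreases it if $b_i<0$. It therefore preserves membership of $\Omega_j$. Interpolate each $c_i$ to $\max(c_i,1)$, and then to $1$. During the second segment all biases are positive, so $y_i$ has the sign of $b_i$ and the path remains in $\Omega_j$.

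This deformation retracts $\Omega_j$ onto the set of $b\in\mathbb R^j$ having coordinates of both signs. Now subtract $s$ times the mean of $b$ from each coordinate, for $0\le s\le1$. The largest coordinate stays positive and the smallest stays negative. We obtain a deformation retraction onto the nonzero vectors with sum zero, a set homotopy equivalent to $\mathbb S^{j-2}$.

*Step 4: counting.* We have $P(Q_2,D_2)=2$. For $j\ge3$, we have $Q_j\simeq\mathbb S^{j-2}$ and $D_j\simeq\mathbb S^{j-3}$, so the exact sequence of the pair gives $P(Q_j,D_j)=2z^{j-2}$. By (2),
$$P(U_h)=1+z^{h-2}+2\big(M(h,2)-1\big)z^{h-2}=1+(3^h-2)z^{h-2}.\qquad∎$$

One might expect a larger rank to force a larger base. The next example shows that it does not. Its set $S$ is a strict sublevel set of the convex loss $L(f)=-\lambda_{\min}(\nabla^2f(0))$.

**Theorem 6.2.** *Let $n\ge2$, and let $S$ consist of the smooth functions whose Hessian at the origin is positive definite. Then $r=n$, and for every $h\ge r$,*
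$$\beta(U_h)=2^rM(h,r)=2^{-r}M(h,r)\,\beta(U_r).$$
*Thus the first inequality in (3) is an equality, and $\beta(U_h)\le2^{r-1}3^h$.*

*Proof.* The Hessian of $f_w$ at the origin is
$$G(w)=\sum_i a_i\tanh''(c_i)\,b_ib_i^\top,$$
and $\tanh''(c)$ has the sign of $-c$. For $w\in Q_j$, put $a_i'=a_i\max(-c_i,0)$ and $v_i=a_i'b_i$. The terms of $G(w)$ with $v_i=0$ are negative semidefinite, so the $v_i$ span $\mathbb R^n$.

Let $V_j$ be the set of $j\times n$ matrices of rank $n$, and identify $V_{j-1}$ with those whose last row is zero. Define $\pi:Q_j\to V_j$ by taking the $v_i$ as rows. Define $\iota:V_j\to Q_j$ by giving unit $i$ the weights $(\|v_i\|,v_i,-1)$ and setting $d=0$. These maps show that $Q_j$ is nonempty exactly when $j\ge n$, so $r=n$.

*Step 1: $\pi$ and $\iota$ are inverse homotopy equivalences between $(Q_j,D_j)$ and $(V_j,V_{j-1})$.* Both are maps of pairs. The composite $\pi\iota$ rescales each nonzero row by a positive number, so it is linearly homotopic to the identity. Join $w\in Q_j$ to $\iota\pi(w)$ by three segments.

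1. Interpolate each $a_i$ to $a_i'$.
2. Interpolate each $c_i$ to $-1$, and $d$ to $0$.
3. Interpolate each $(a_i',b_i)$ to $(\|v_i\|,v_i)$.

Along segments 2 and 3, every term of $G$ is positive semidefinite, and term $i$ is a positive multiple of $v_iv_i^\top$ whenever $v_i\ne0$. So $G$ is positive definite there. Along segment 1, $G$ interpolates linearly between two positive definite matrices. The path depends continuously on $w$, keeps the outgoing weights nonnegative, and preserves the condition $a_j=0$, as required.

*Step 2: passing to Stiefel manifolds.* Let $\mathrm{St}(j,r)$ be the manifold of $j\times r$ matrices with orthonormal columns. The homotopy $v\mapsto v(v^\top v)^{-s/2}$, for $0\le s\le1$, deformation retracts $(V_j,V_{j-1})$ onto $(\mathrm{St}(j,r),\mathrm{St}(j-1,r))$. The mod 2 Poincaré polynomial of $\mathrm{St}(j,r)$ is $\prod_{i=j-r}^{j-1}(1+z^i)$ (Hatcher, 2002, Section 3.D). Hence $\beta(Q_j)=2^r$ for all $j\ge r$.

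*Step 3: $\beta(Q_j,D_j)\le2^r$.* For $j=r$ this follows from Step 2. For $j>r$, let $N=\mathrm{St}(j,r)\setminus\mathrm{St}(j-1,r)$. The cohomology of the pair is the compactly supported cohomology of the manifold $N$. Mod 2 Poincaré duality then gives $\beta(Q_j,D_j)=\beta(N)$.

Normalising the last row defines a map $N\to\mathbb S^{r-1}$. It is equivariant for the right action of the orthogonal group $O(r)$, which is transitive on the sphere, so it is a fibre bundle. Consider the fibre over the first basis vector. Its columns $2,\dots,r$ form an orthonormal frame in $\mathbb R^{j-1}$. Its first column is any unit vector orthogonal to them with positive last coordinate.

Moving that first column to the last basis vector of $\mathbb R^j$ deformation retracts the fibre onto $\mathrm{St}(j-1,r-1)$, which has total Betti number $2^{r-1}$. By the Wang exact sequence, a bundle over a sphere has at most twice the total Betti number of its fibre. So $\beta(N)\le2^r$.

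*Step 4: counting.* Steps 2 and 3 and formula (2) give $\beta(U_h)\le2^rM(h,r)$. Corollary 4.4 gives $\beta(U_r)=4^r$, so Theorem 5.2 supplies the reverse inequality. Finally, $2M(h,r)\le2M(h,2)<3^h$. ∎

**Remark 6.3.** Both the hypothesis $r\ge2$ and the restriction to one output are needed in Theorem 5.2. Consider networks with $m$ inputs and $m$ outputs, so that $a_i,d\in\mathbb R^m$. Let $S$ consist of the functions whose Jacobian at the origin is the identity.

Let $A$ have columns $\tanh'(c_i)a_i$, and let $B$ have rows $b_i$. Since $\tanh'>0$, this is a change of coordinates, in which $U_h$ is defined by $AB=I_m$. The rank is therefore $m$. Interpolating $A$ to $(B^\top B)^{-1}B^\top$ and the biases to zero shows that $U_h\simeq\mathrm{St}(h,m)$. So $\beta(U_h)=2^m$ at every width $h\ge m$. Taking $m=1$ gives a single-output example of rank one, and taking $m=2$ gives a two-output example of rank two.

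## 7 Discussion

Three operations on functionally equivalent parameters together produce the lower bound.

- Unit negation splits the cohomology into one summand for each set of units.
- The blank-exchange manoeuvre splits the summand for a set of $t\ge1$ units into $2^{t-1}$ pieces, each associated with a width.
- Unit exchange shows that, for $r\ge2$, every piece of width at least $r$ has dimension at least two.

The base 3 comes from the identity $\sum_t\binom ht2^t=3^h$. In particular, the manoeuvre that connects equivalent parameters also prevents cancellation in higher cohomology.

**Implications for loss landscapes.** Enlarging a functional equivalence class to a low-loss set may remove some holes. For single-output networks, Theorem 5.2 shows that exponentially many remain as the width grows, unless one hidden unit can reach the loss level. This does not imply that optimisation is hard. The holes may have high dimension, and in Theorem 6.1 they all lie in degree $h-2$. Our bounds concern the parameter space itself, rather than its quotient by symmetries. They do not cover weight decay, which is not a function of $f_w$.

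**Remaining questions.** For $r\ge3$, we have determined the least possible growth factor from width $r$ to width $h$, but we have not determined the least possible value of $\beta(U_h)$. Our extremal example also uses $r$ inputs, and a larger base might be forced when there are fewer. Finally, the proof of Theorem 4.3 works over any field, whereas Lemma 5.1 uses characteristic two. We leave open whether a similar lower bound holds for rational Betti numbers when the loss is convex.

## 8 Conclusion

Spare units give short paths between equivalent hyperbolic tangent networks, but this simplification does not extend to the full topology. For single-output networks, every union of functional equivalence classes with least rank $2\le r\le h/2$ has total mod 2 Betti number at least $(1-o(1))3^h$. This holds for every loss that depends only on the network's function, and convex losses show that the base cannot be improved.

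## A Generalising to deep networks and odd nonlinearities

Let $\varphi:\mathbb R\to\mathbb R$ be any odd function. Let $\psi_\eta$, for $\eta\in\mathbb R^p$, be any family of maps from the input space to $\mathbb R^n$. For example, $\psi_\eta$ may consist of the earlier layers of a deep network. Consider the single-output model
$$f_{\eta,w}(x)=d+\sum_{i=1}^h a_i\,\varphi\big(b_i\cdot\psi_\eta(x)+c_i\big).$$

Given a set $S$ containing at least one such function, put $U_h=\{(\eta,w):f_{\eta,w}\in S\}$, and define $r$, $Q_h$ and $D_h$ as before. Now $r$ is the least width of the last hidden layer for which $U_r$ is nonempty, with $\eta$ free to vary.

Sections 4 and 5 use only two facts about the architecture: the sets $U_h$ lie in Euclidean spaces, and operations (i)–(iv) preserve the implemented function. Both hold here, with $\eta$ left unchanged by each operation. Theorem 4.3, Corollary 4.4 and Theorem 5.2 therefore hold for these models, with the same hypotheses on $r$ and the same proofs.
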